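# When does carving pay in quantile regression? A sharp efficiency bound for selective inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective inference after randomized smoothed quantile regression has two attractions: its intervals are shorter than those from data splitting, and its guarantees extend to rare selection events. We ask how far the two are compatible. Suppose that omitted signals give the selection event a log-probability of order $-r_n^2$, and let $h$ be the bandwidth used for selection. For Lipschitz conditional densities, the shortest valid length has a phase transition at $r_n^2\asymp n\max(h,n^{-1/3})$. Below this scale, the length predicted by Gaussian theory is attainable. Above it, no conditionally valid interval improves on splitting the information. At the transition, for $h\gg n^{-1/3}$, the optimal variance is the value of an explicit ridge regression. We construct a pivot that is asymptotically exact for all $r_n=o(\sqrt n)$ and attains the bound. We also show that, when inference conditions on the lasso subgradient, irrelevant covariates impose the same lower bound at typical outcomes, with their number in place of $r_n^2$.

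## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) is often fitted with a convolution-smoothed check loss (Fernandes et al., 2021; He et al., 2023), with an $\ell_1$ penalty when variables must be selected. Wang, Panigrahi and He (2024), WPH below, perturb this smoothed quantile regression (SQR) by a Gaussian linear term. They then construct intervals for the selected effects that are valid given the selection event.

Their method is a form of data carving. It recovers information that selection saw but did not use up, and so improves on data splitting. Their theory also allows the selection probability to vanish, provided that a rarity parameter $r_n$ is $o(n^{1/6})$.

In a Gaussian linear model these two benefits do not interfere, because the conditional law is known exactly for every event. In quantile regression the selection event depends on the Hessian of the loss, which is a kernel density estimate. This raises a question about all procedures: *how rare can the selection event be before the gain from carving is lost?*

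We show that the answer is set by the effective number of observations available for estimating that Hessian.

### 1.1 The randomized SQR method

Let $(y_i,x_i)\in\mathbb R\times\mathbb R^p$, $i\le n$, be independent with law $F$. Write $\rho_\tau(u)=u(\tau-1\{u<0\})$ and $K_h(u)=K(u/h)/h$. Variables are selected by solving
$$
\underset{\beta\in\mathbb R^p}{\text{minimize}}\ \ \frac1n\sum_{i=1}^n(\rho_\tau*K_h)(y_i-x_i^\top\beta)+\lambda\|\beta\|_1-\omega^\top\beta,\qquad \omega\sim N(0,\Omega/n),\tag{1}
$$
with $\omega$ independent of the data. This is the program of WPH divided by $\sqrt n$. If it has no solution, nothing is selected.

Let $\hat E$ be the support of the solution, $\hat\beta$ its nonzero part, $\hat s$ the signs of $\hat\beta$, and $\hat D$ the subgradient of the penalty in the optimality condition. When $\hat E=E$, the target is a coordinate $b_j$ of the population quantile regression coefficient $b=b(F)$ of $y$ on $x_E$.

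### 1.2 A first example

Let $x=(1,x_2)$, where $x_2$ is uniform with mean zero and variance one. Let $y=1+\epsilon_nx_2+e$ with $\epsilon_n\to0$. The error $e$ is independent of $x_2$ and has $\tau$-quantile zero. Its density is Lipschitz and equals $f_0>0$ at zero. Take $\Omega=\delta^2I$ and $n^{-1/3}\ll h\ll1$, and write $s_\tau=\tau(1-\tau)$.

Suppose that (1) selects only the intercept, which is rare when $\sqrt n\epsilon_n\to\infty$. Our results show that the shortest valid interval corresponds to the asymptotic variance
$$
\frac{s_\tau}{f_0^2}\Big(1+\frac{s_\tau}{\delta^2}\cdot\frac{\kappa}{1+\kappa}\Big),\qquad
\kappa=\frac{\delta^2f_0\|K\|_2^2}{(s_\tau+\delta^2)^2}\cdot\frac{\epsilon_n^2}{h}.
$$
At $\kappa=0$ this is the full-sample variance, which Gaussian theory predicts for every $\epsilon_n\to0$. At $\kappa=\infty$ it is the variance from a holdout of fraction $\delta^2/(s_\tau+\delta^2)$, the split that matches the randomization. The gain disappears once the squared omitted signal is large relative to the bandwidth.

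### 1.3 Contributions

1. In Section 3 we construct a pivot from a reweighted quantile regression. Theorem 1 shows that it is asymptotically exact for all $r_n=o(\sqrt n)$, with every matrix estimated, and gives the length of its interval.
2. Theorem 2, the main result, is a matching lower bound for all conditionally valid intervals, including the constant. For the customary bandwidth $h\asymp n^{-1/4}$, the transition is at $r_n\asymp n^{3/8}$.
3. Theorem 3 extends the lower bound to growing $p$, in a model where the selected set is correct with probability tending to one.

## 2 Related work

**Carving, splitting and thinning.** Fithian et al. (2014) showed that carving dominates data splitting in exponential families. Tian and Taylor (2018) developed randomized selective inference, and Panigrahi et al. (2024) gave an exact Gaussian pivot for the randomized lasso. Kivaranovic and Leeb (2020) proved that Gaussian carved intervals are no longer than splitting intervals; our Proposition 2 is a version of their bound. The simpler alternative to carving uses only the part of the score that is independent of what selection saw (Rasines and Young, 2023). Perry et al. (2026) justify this "score thinning" for penalized M-estimators when the selection probability does not vanish.

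**Rare selection events.** Tian and Taylor (2018) handle rare events with heavy-tailed noise, and Panigrahi (2023) treats Gaussian randomization and carving. For quantile regression, the furthest coverage guarantee that we know of is the range $r_n=o(n^{1/6})$ of WPH. Yuan et al. (2026) give a distributed method based on a large-deviation approximation, assuming that the selected set contains the true support. None of these papers bounds the length of all valid intervals from below.

**Misspecified moment conditions.** Given a rare event, the solution of (1) behaves like an estimator in a misspecified, overidentified moment model. In such models the error in the estimated Jacobian matters at first order (Hall and Inoue, 2003; Kang, 2026), and nonsmooth moments can produce cube-root rates (Hong and Li, 2023). Our mechanism is related. Here, however, the target stays $\sqrt n$-estimable, and the Jacobian enters through the information in a conditional experiment.

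**Tools.** We use the change of variables of Tian Harris et al. (2016) and the exponential tilting behind saddlepoint densities of M-estimators (Field, 1982). Our weights are the usual importance weights that undo a tilt. The Gaussian form of our pivot follows the conditioning principle of Fithian et al. (2014).

## 3 Pivot using reweighted estimators

### 3.1 Basics

Fix a set $E$ of size $q\ge1$ with complement $E'$, a sign vector $s$, and $j\in E$. Let $O\subset\mathbb R^q$ be the open orthant with signs $s$. We write $|\cdot|$ for Euclidean and operator norms, $\hat{\mathbb E}$ for the sample average, and $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

The kernel $K$ is a positive, symmetric, Lipschitz density with finite variance, such as the Gaussian kernel. Its distribution function is $\bar K$. We assume $h\to0$ and $nh\to\infty$. Except in Theorem 3, $p$ and $\Omega\succ0$ are fixed and $\lambda\asymp n^{-1/2}$. For $\beta\in\mathbb R^q$, put
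$$
\chi_\beta=\bar K\big((x_E^\top\beta-y)/h\big)-\tau,\qquad \psi_\beta=x\chi_\beta,\qquad \dot\psi_\beta=K_h(x_E^\top\beta-y)\,xx_E^\top .
$$
Let $\mathcal F(C)$ be the class of laws that satisfy the following conditions.

**Assumption A.** $|x|\le C$.

**Assumption B.** The conditional density $f(\cdot\mid x)$ of $y$ is $C$-Lipschitz. There is a $b\in\mathbb R^q$ for which $\psi^0=x(1\{y\le x_E^\top b\}-\tau)$ satisfies $\mathbb E\psi^0_E=0$. For all unit vectors $u,u'$,
$$
\mathbb E\big[f(x_E^\top b\mid x)(u^\top x)^2(u'^\top x)^2\big]\ge1/C .
$$

These conditions are stronger than the design and smoothness conditions of WPH. On the other hand, we make no assumptions on remainder terms. Define
$$
m=\mathbb E\psi^0,\qquad H=\mathbb E[\psi^0\psi^{0\top}],\qquad J=\mathbb E[f(x_E^\top b\mid x)\,xx_E^\top]\in\mathbb R^{p\times q}.
$$
The eigenvalues of $H$ and of the block $J_{EE}$ are bounded away from zero on $\mathcal F(C)$. The vector $m$ is the signal omitted by the selected model. We measure rarity by
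$$
r_n=\sqrt n\,\{|m|+\operatorname{dist}(b,O)\}.
$$
Indeed, $-\log\mathbb P(\hat E=E,\hat s=s)\asymp r_n^2$ whenever $\log n+nh^4\ll r_n^2\ll n$; see Lemma 3.

Call a sequence $F_n\in\mathcal F(C)$ *admissible* if $r_n=o(\sqrt n)$. Call it *sign-stable* if, in addition,
$$
\min_k s_kb_k\gg|m|+h^2+n^{-1/2}.
$$
Along a sign-stable sequence the selected signs are not in doubt, so any rarity comes from omitted variables.

Like WPH, we condition on the subgradient $\hat D=d$, where $d_E=\lambda s$ and $\|d_{E'}\|_\infty\le\lambda$. Define
$$
I(\beta)=-\min_{\theta\in\mathbb R^p}\Big\{\log\mathbb Ee^{\theta^\top\psi_\beta}+\theta^\top d+\tfrac12\theta^\top\Omega\theta\Big\},\tag{2}
$$
and let $\theta_\beta$ be the minimizer. Let $F_\beta\propto e^{\theta_\beta^\top\psi_\beta}F$ be the tilted law, with expectation $\mathbb E_\beta$, and put $S=\sqrt n(\hat{\mathbb E}-\mathbb E_\beta)\psi_\beta$.

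**Proposition 1.** A version $\mathbb P_{F,d}$ of the law of the data and $\hat\beta$, given $\{\hat E=E,\hat s=s,\hat D=d\}$, is proportional to
$$
1_O(\beta)\,\exp\Big\{-\frac n2(\hat{\mathbb E}\psi_\beta+d)^\top\Omega^{-1}(\hat{\mathbb E}\psi_\beta+d)\Big\}\det(\hat{\mathbb E}\dot\psi_\beta)_{EE}\ dF^n\,d\beta.\tag{3}
$$
This measure equals
$$
1_O(\beta)\,e^{-nI(\beta)}\,e^{-S^\top\Omega^{-1}S/2}\det(\hat{\mathbb E}\dot\psi_\beta)_{EE}\ dF_\beta^n\,d\beta.\tag{4}
$$

### 3.2 The reweighted estimators

By (4), the selected data resemble a sample from $F_{\hat\beta}$. The randomization variable itself estimates the tilt. Set
$$
\hat\theta=-\Omega^{-1}\omega,\qquad w=\exp(-\hat\theta^\top\psi_{\hat\beta}),\qquad \tilde b\in\arg\min_\beta\hat{\mathbb E}\big[w\,\rho_\tau(y-x_E^\top\beta)\big].
$$
Choose an inference bandwidth $h'=\max(h,h_0)$, where $0\le h_0=o(n^{-1/3})$. Let $\psi',\dot\psi'$ denote $\psi_{\hat\beta},\dot\psi_{\hat\beta}$ computed with $h'$ in place of $h$. Define
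$$
\hat J=\hat{\mathbb E}\big[we^{\hat\theta^\top\psi'}\dot\psi'\big],\quad
\hat H=\hat{\mathbb E}\big[\psi_{\hat\beta}\psi_{\hat\beta}^\top\big],\quad
\hat R=\hat{\mathbb E}\big[\dot\psi'^\top\hat\theta\hat\theta^\top\dot\psi'\big],\quad
\hat\xi=-\sqrt n\,\hat J^\top\hat\theta .
$$
When $h'=h$, the two exponential factors in $\hat J$ cancel.

### 3.3 The pivot

Let $a\in\mathbb R^p$ have $a_E=J_{EE}^{-1}e_j$ and $a_{E'}=0$. For a $q\times q$ matrix $R\succeq0$, put
$$
v=a^\top(H+H\Omega^{-1}H)a,\qquad c=J^\top\Omega^{-1}Ha,\qquad M=J^\top\Omega^{-1}J+R-cc^\top/v.\tag{5}
$$
By the Cauchy–Schwarz inequality, $M\succeq R+(a^\top Ha/v)J^\top\Omega^{-1}J\succ0$. For $\xi\in\mathbb R^q$ and an open convex set $\mathcal U\subset\mathbb R^q$, define
$$
\Pi(z)=\frac{\int_{\mathcal U}\Phi\big((z-c^\top u)/\sqrt v\big)\,e^{-(\xi+cz/v)^\top u-u^\top Mu/2}\,du}{\int_{\mathcal U}e^{-(\xi+cz/v)^\top u-u^\top Mu/2}\,du}.\tag{6}
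$$
Let $\hat\Pi$ be this function computed from $\hat J,\hat H,\hat R,\hat\xi$ and $\mathcal U=\sqrt n(O-\hat\beta)$. Our pivot is $\hat\Pi(\sqrt n(\tilde b_j-b_j))$. The confidence set $\widehat{\mathrm{CI}}$ consists of the values of $b_j$ for which the pivot lies in $[\alpha/2,1-\alpha/2]$. If $\hat J_{EE}$ or $\hat H$ is singular, we report the real line.

**Proposition 2.** We have $(\Phi^{-1}\circ\Pi)'\ge v^{-1/2}$. Hence, outside the singular case, $\widehat{\mathrm{CI}}$ is an interval of length at most $2z_\alpha\sqrt{\hat v/n}$.

### 3.4 Link with Gaussian theory

The function (6) is an exact pivot in the following Gaussian model.

**Proposition 3.** Let $0\prec A\preceq M$, and let $t$ have density proportional to $e^{-\nu^\top t-t^\top At/2}$ on an open convex set $\mathcal C$. Let $Z\sim N(0,v)$ and $N'\sim N(0,M-A)$, with $t,Z,N'$ independent. If
$$
\xi=\nu+At+N'-cZ/v,\qquad \mathcal U=\mathcal C-t,
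$$
then $\Pi(Z)$ is uniform on $(0,1)$.

Interval lengths will be described by
$$
\begin{aligned}
V(R)&=a^\top Ha+\min_{u\in\mathbb R^q}\big\{(Ha-Ju)^\top\Omega^{-1}(Ha-Ju)+u^\top Ru\big\}\\
&=v-c^\top(J^\top\Omega^{-1}J+R)^{-1}c .
\end{aligned}\tag{7}
$$
The first term, $a^\top Ha$, is the variance without selection. The two extreme values of $V$ have familiar meanings.

The value $V(0)$ belongs to the pivot of WPH when its truncation is inactive. In that case, integrating their Gaussian weight leaves a normal law for the refitted estimator. It has precision $V(0)/(a^\top Ha)^2$ and, up to a shift, natural parameter $\sqrt n\,b_j/(a^\top Ha)$. The resulting interval has length $2z_\alpha\sqrt{V(0)/n}$.

The value $V(\infty)=v$ is the variance from thinning the score. If $\Omega=\delta^2H$, it is the variance from a holdout of fraction $\delta^2/(1+\delta^2)$. The gain from carving, $v-V(0)$, is positive exactly when $c\ne0$.

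## 4 Asymptotic theory

Put $B=(H+\Omega)^{-1}$, $A=J^\top BJ$ and $P=B-BJA^{-1}J^\top B$, and define
$$
Q(\theta)=\|K\|_2^2\ \mathbb E\big[f(x_E^\top b\mid x)(x^\top\theta)^2x_Ex_E^\top\big].
$$
All eigenvalues of $Q(Pm)$ are of order $|m|^2$. Below, $d_n$ is an arbitrary sequence of subgradient values.

**Theorem 1.** Along every admissible sequence,
$$
\mathbb P_{F_n,d_n}\big(b_j\in\widehat{\mathrm{CI}}\big)\to1-\alpha .
$$
Along every sign-stable sequence, under the same conditional law,
$$
\sqrt n\,\operatorname{length}(\widehat{\mathrm{CI}})=2z_\alpha\sqrt{V\big(Q(Pm)/h'\big)}+o_p(1).
$$

Since the sequences are arbitrary, coverage is uniform over $d$ and over $\{F\in\mathcal F(C):r_n\le\epsilon_n\sqrt n\}$, for any $\epsilon_n\to0$.

For the lower bound, define
$$
\bar h=\max(h,n^{-1/3}),\qquad \sigma_n^2=V\big(Q(Pm)/\bar h\big).
$$
We distinguish three regimes.

| Regime | Condition | $\sigma_n^2$ |
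|---|---|---|
| I | $r_n^2\ll n\bar h$ | $V(0)+o(1)$ |
| II | $r_n^2\asymp n\bar h$ and $nh^3\to\infty$ | $V(Q(Pm)/h)$ |
| III | $r_n^2\gg n\bar h$ | $v+o(1)$ |

**Theorem 2.** Let $F_n\in\mathcal F(C)$ be sign-stable and in regime I, II or III. Let $\mathrm{CI}_n$ be any intervals, computed from the data and $\omega$, such that
$$
\liminf_n\mathbb P_{F_n',d_n}\big(b_j(F_n')\in\mathrm{CI}_n\big)\ge1-\alpha\tag{8}
$$
for every sign-stable sequence $F_n'\in\mathcal F(2C)$.

(a) If constants $l_n$ satisfy $\mathbb P_{F_n,d_n}\big(\sqrt n\operatorname{length}(\mathrm{CI}_n)\le2z_\alpha l_n\big)\to1$, then
$$
\liminf_n\ l_n/\sigma_n\ge1 .
$$

(b) In regimes II and III, suppose that every coordinate of $(Pm)_{E'}$ is of exact order $|m|$; this is automatic if $p=q+1$. Then (a) also holds when the coverage and length statements are both conditional only on $\{\hat E=E,\hat s=s\}$.

We note three consequences.

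1. **The bound is attained.** In regimes II and III, every permitted $h_0$ gives $\widehat{\mathrm{CI}}$ the length $(2z_\alpha\sigma_n+o_p(1))/\sqrt n$. In regime I it suffices that $r_n^2\ll nh'$. This holds with $h'=h$ if $h\gtrsim n^{-1/3}$, and in general if $n^{1/3}h_0\to0$ slowly enough.
2. **Gaussian theory has a limited range.** If $c$ stays away from zero, no interval of the length predicted by Gaussian theory satisfies (8) in regimes II and III. By part (b), this is not an artifact of conditioning on the subgradient.
3. **Smoothing has an inferential benefit.** Increasing the selection bandwidth beyond $n^{-1/3}$ enlarges the set of events for which carving keeps its full gain. No undersmoothing is needed, because $\tilde b$ uses the check loss.

With many covariates, the cost in length is also paid at outcomes that commonly occur. Let $F_n$ be the following model. The law of $(y,x_E)$ is fixed, satisfies Assumptions A and B as a model with $q$ covariates, and has $b\in O$. Independently of it, $x_{E'}\sim N(0,I_{p-q})$. Take $\Omega=\delta^2I$ and $\lambda=2\sqrt{(1+\delta^2)\log(p)/n}$, and put
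$$
\varsigma^2=\delta^2+\mathbb E\big(1\{y\le x_E^\top b\}-\tau\big)^2 .
$$
Let $\mathcal G_n$ be the class of laws with two properties. First, $(y,x_E)$ satisfies Assumptions A and B with constant $2C$. Second, $x_{E'}$ given $(y,x_E)$ is normal with identity covariance, and its mean has norm at most one and is 1-Lipschitz in $y$.

**Theorem 3.** In this model, let $p=o(n)$, and suppose that regime II or III holds with $p$ in place of $r_n^2$. Then $\mathbb P(\hat E=E,\hat s=s)\to1$. Moreover, for each $\epsilon>0$ there are sets $\mathcal D_n$ with $\liminf\mathbb P(\hat D\in\mathcal D_n)\ge1-\epsilon$ and the following property. If $d_n\in\mathcal D_n$ and (8) holds for all sequences $F_n'\in\mathcal G_n$, then Theorem 2(a) holds with
$$
\sigma_n^2=V\Big(\frac{p}{n\bar h}\cdot\frac{\|K\|_2^2}{\varsigma^2}\,J_{EE}\Big).
$$

In this model $V(0)$ is the full-sample variance, so Gaussian theory predicts that conditioning costs nothing. Theorem 3 shows instead that the entire gain is lost when $p\gg n\bar h$. The theorem concerns guarantees for the observed subgradient that are uniform in the distribution, which is the form of guarantee given by WPH. It does not restrict coverage averaged over $\hat D$, which is what simulations usually report.

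Theorem 2 rests on the following least favorable family.

**Proposition 4.** In the setting of Theorem 2, every subsequence has a further subsequence on which $\sigma_n\to\sigma$ and the following holds. There are statistics $T_n\Rightarrow N(0,\sigma^2)$ under $\mathbb P_{F_n,d_n}$ and, for each $\gamma\in\mathbb R$, a sign-stable sequence $F_{n,\gamma}\in\mathcal F(2C)$ such that
$$
\log\frac{d\mathbb P_{F_{n,\gamma},d_n}}{d\mathbb P_{F_n,d_n}}=\gamma T_n-\frac{\gamma^2\sigma^2}2+o(1),\qquad
\sqrt n\{b_j(F_{n,\gamma})-b_j(F_n)\}\to-\gamma\sigma^2.\tag{9}
$$

The idea is as follows. Carving gains by using the location of $\hat\beta$, which concentrates at the minimizer of $I$. That minimizer depends on the conditional density near the fitted hyperplane, multiplied by a tilt of size $r_n/\sqrt n$. We perturb $F_n$ once to move the target. We then add a narrow bump to the density that moves the minimizer of $I$ back. In regime III the bump is too small to be detected, so the location of $\hat\beta$ carries no usable information.

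## 5 Discussion

For randomized SQR, the gain from carving is governed by the ratio of the log inverse selection probability to $n\max(h,n^{-1/3})$. Thinning, which is inefficient in Gaussian theory, has the optimal variance when this ratio diverges.

Several cases remain open. We have not found the constant when $r_n\asymp n^{1/3}$ and $h=O(n^{-1/3})$; we expect it to depend on the Lipschitz constant. Coverage is proved for all admissible sequences, but optimality only for sign-stable ones. For growing $p$ we prove only the lower bound. Finally, our pivot requires a $q$-dimensional Gaussian integral, and we have not studied its finite-sample performance.

## Appendix A: Proofs for results in Section 3

**Proof of Proposition 1.** Fix the data. A vector with support $E$ and nonzero part $\beta\in O$ solves (1) exactly when
$$
\omega=\hat{\mathbb E}\psi_\beta+d,\qquad d_E=\lambda s,\qquad \|d_{E'}\|_\infty\le\lambda .
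$$
The solution set of (1) is the subdifferential of a convex conjugate at $\omega$, so it has at most one point for almost every $\omega$. The map $(\beta,d_{E'})\mapsto\omega$ is $C^1$, with Jacobian $\det(\hat{\mathbb E}\dot\psi_\beta)_{EE}$. The area formula gives (3).

Let $X_q$ be the matrix with rows $x_{1,E},\dots,x_{q,E}$. The Cauchy–Binet formula gives
$$
\int\mathbb E\det(\hat{\mathbb E}\dot\psi_\beta)_{EE}\,d\beta\le\mathbb E\Big[(\det X_q)^2\int\prod_{i\le q}K_h(x_{i,E}^\top\beta-y_i)\,d\beta\Big]=\mathbb E|\det X_q|\le C^q.\tag{10}
$$
So (3) has finite mass. The mass is positive for $n\ge q$ because $K>0$.

The minimizer in (2) satisfies
$$
\mathbb E_\beta\psi_\beta+d+\Omega\theta_\beta=0.\tag{11}
$$
Thus $\hat{\mathbb E}\psi_\beta+d=S/\sqrt n-\Omega\theta_\beta$, and the exponent in (3) equals
$$
-\tfrac12S^\top\Omega^{-1}S+n\theta_\beta^\top\hat{\mathbb E}\psi_\beta+n\theta_\beta^\top d+\tfrac n2\theta_\beta^\top\Omega\theta_\beta .
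$$
Absorbing the second term into the product measure gives (4). ∎

**Proof of Proposition 2.** Draw $u$ from the density in (6), draw $\mathcal N\sim N(0,1)$ independently, and put $W=\sqrt v\,\mathcal N+c^\top u-z$. Then $\Pi(z)=\mathbb P_z(W\le0)$. Up to normalization, the joint density of $(W,u)$ depends on $z$ only through $e^{-zW/v}$. Hence
$$
\Pi'(z)=-\operatorname{Cov}_z(1\{W\le0\},W)/v .
$$
The function $\phi\circ\Phi^{-1}$ is concave, so Jensen's inequality gives $f_W\le\phi(\Phi^{-1}(F_W))/\sqrt v$. Therefore $F_W^{-1}(\Phi(x))-\sqrt v\,x$ is nondecreasing in $x$. Representing $W$ as $F_W^{-1}(\Phi(\mathcal N))$ and applying Chebyshev's association inequality, we obtain
$$
-\operatorname{Cov}_z(1\{W\le0\},W)\ge\sqrt v\,\phi(\Phi^{-1}(\Pi(z))).
$$
This is the claim. ∎

**Proof of Proposition 3.** Put $\Gamma=N'-(M-A)t$. Given $t$, its density relative to $N(0,M-A)$ is $e^{-t^\top\Gamma-t^\top(M-A)t/2}$. So, given $\Gamma$, the variables $t$ and $Z\sim N(0,v)$ are independent, and $t$ has density proportional to $e^{-(\nu+\Gamma)^\top t-t^\top Mt/2}$ on $\mathcal C$.

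Let $t'$ be a conditionally independent copy of $t$. Since $\nu+\Gamma+Mt=\xi+cZ/v$, the density of $u=t'-t$ given $(\Gamma,t,Z)$ is the one in (6). Hence $\Pi(Z)$ is the conditional distribution function of $Z+c^\top t$ given $\Gamma$, evaluated at its observed value. It is therefore uniform. ∎

## Appendix B: Supporting results for Section 4

Fix an admissible sequence and any $d=d_n\to0$, and write $\mathbb P_d=\mathbb P_{F_n,d_n}$. It suffices to argue along subsequences. We therefore assume that $H$, $J$ and the coefficients of $Q$ converge, and use the same letters for their limits. Bounds are asserted for large $n$.

### B.1 The rate function

Write $J(\beta)=\mathbb E_\beta\dot\psi_\beta$. Let $\beta^*$ minimize $I$ over $\bar O$, and put
$$
\theta^*=\theta_{\beta^*},\qquad \nu=\sqrt n\nabla I(\beta^*),\qquad \mathcal C_n=\sqrt n(O-\beta^*).
$$
By optimality, $\nu^\top t\ge0$ on $\mathcal C_n$.

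**Lemma 1.** There is a ball $\mathcal B$ of fixed radius, centered at $b$, such that the following hold.

(i) $\theta_\beta$ and $\nabla I(\beta)=-J(\beta)^\top\theta_\beta$ are uniformly bounded and uniformly Lipschitz in $(\beta,d)$. If $\beta-b\to0$, then $\theta_\beta\to0$, $J(\beta)\to J$, $\operatorname{Cov}_\beta\psi_\beta\to H$ and $\partial_\beta\theta_\beta\to-BJ$.

(ii) $I$ is uniformly strongly convex on $\mathcal B$ and bounded away from zero outside $\mathcal B$. Also $\beta^*-b\to0$, $I(\beta^*)\to0$, and, uniformly for bounded $t$,
$$
\sqrt n\nabla I(\beta^*+t/\sqrt n)=\nu+At+o(1).
$$

(iii) If the sequence is sign-stable and $|d|=O(n^{-1/2})$, then $\sqrt n\operatorname{dist}(\beta^*,O^c)\to\infty$, $\nu=0$, and
$$
\theta^*=-Pm+o(|m|)+O(h^2+n^{-1/2}),\qquad |Pm|\asymp|m| .
$$

*Proof.* The function minimized in (2) has gradient $\mathbb E\psi_\beta+d$ at zero. Its Hessian is at least $\Omega$ and is uniformly bounded. Thus
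$$
|\theta_\beta|^2\asymp I(\beta)\asymp|\mathbb E\psi_\beta+d|^2.\tag{12}
$$
In particular, $dF_\beta/dF$ is bounded above and below. A Lipschitz density is bounded, so $\mathbb E|\dot\psi_\beta|=O(1)$. Differentiating (11) gives
$$
\partial_\beta\theta_\beta=-(\operatorname{Cov}_\beta\psi_\beta+\Omega)^{-1}\big\{J(\beta)+\operatorname{Cov}_\beta(\psi_\beta,\dot\psi_\beta^\top\theta_\beta)\big\},\qquad
\partial_d\theta_\beta=-(\operatorname{Cov}_\beta\psi_\beta+\Omega)^{-1}.
$$
Both derivatives are bounded. The envelope theorem gives the formula for $\nabla I$. A change of variable gives
$$
J(\beta)=\frac{\mathbb E\big[xx_E^\top\int K(u)\,e^{\theta_\beta^\top x(\bar K(u)-\tau)}f(x_E^\top\beta-hu\mid x)\,du\big]}{\mathbb Ee^{\theta_\beta^\top\psi_\beta}},\tag{13}
$$
which is Lipschitz uniformly in $h$. By the Lipschitz property of $f$ and the symmetry of $K$,
$$
\mathbb E\psi_\beta=m+J(\beta-b)+O(|\beta-b|^2+h^2),\qquad \mathbb E|\psi_\beta-\psi^0|^2\lesssim|\beta-b|+h,\tag{14}
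$$
where $J$ is evaluated at $F_n$. These formulas prove (i).

On a ball of radius $\epsilon$ around $b$, the same formulas show that the almost everywhere defined Hessian of $I$ is $A+O(\epsilon)+o(1)$. Fix $\epsilon$ small. The map $\beta\mapsto\mathbb E\psi_{\beta,E}$ is the gradient of a convex function that is strongly convex on this ball. Hence
$$
|\mathbb E\psi_{\beta,E}|\gtrsim\min(|\beta-b|,\epsilon)-O(h^2)\quad\text{for all }\beta .
$$
By (12), (14) and admissibility, $\min_{\bar O}I\to0$. Part (ii) follows.

For (iii), the inequality $I(\beta^*)\le I(b)$ gives $|\beta^*-b|+|\theta^*|\lesssim|m|+h^2+|d|$. So $\beta^*$ is interior, at the stated distance from the boundary, and $\nabla I(\beta^*)=0$. With (11) and (14), this yields
$$
m+(J+o(1))(\beta^*-b)+(H+\Omega+o(1))\theta^*=O(h^2+|d|),\qquad (J+o(1))^\top\theta^*=0 .
$$
Solving this system gives the expansion of $\theta^*$.

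Finally, $m_E=0$ and $J_{EE}$ is invertible, so
$$
|m+Ju|\asymp|m|+|u|\quad\text{for all }u.\tag{15}
$$
Since $Pm=B(m+Ju)$ for some $u=O(|m|)$, we get $|Pm|\asymp|m|$. ∎

### B.2 The conditional law

**Lemma 2.** Let $\mathcal C\subset\mathbb R^q$ be open and convex, with $0\in\bar{\mathcal C}$ and $\nu^\top t\ge0$ on $\mathcal C$. Let $t$ have density proportional to $e^{-\nu^\top t}\varpi(t)$ on $\mathcal C$. Suppose that $0\le\varpi(t)\le C_1e^{-c_1|t|^2}$, and that $\varpi(t)\ge c_1$ for $|t|\le1$. Then $\mathbb Ee^{c_1|t|^2/2}$ and $\mathbb Ee^{\nu^\top t/2}$ are bounded in terms of $c_1,C_1,q$ alone.

*Proof.* For $r\ge1$ we have $\mathcal C/r\subset\mathcal C$. Substituting $t=rt'$ gives
$$
\int_{\mathcal C,\,|t|\le r}e^{-\nu^\top t}dt\le r^q\int_{\mathcal C,\,|t|\le1}e^{-\nu^\top t}dt .
$$
Summing over shells proves the first bound. The substitution $t=2t'$ reduces the second bound to the same sum. ∎

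Put $t=\sqrt n(\hat\beta-\beta^*)$ and $\Sigma=(H^{-1}+\Omega^{-1})^{-1}$. Let $\mathbb P^\beta$ be the law of the data given $\hat\beta=\beta$ under (4).

**Lemma 3.**

(i) The density $d\mathbb P^\beta/dF_\beta^n$ is bounded in $L^2(F_\beta^n)$, uniformly over $\beta\in\mathcal B$. If $\beta-b\to0$ and $(S,U)\Rightarrow N(0,H)\otimes\mathcal L$ under $F_\beta^n$ for some statistic $U$, then $(S,U)\Rightarrow N(0,\Sigma)\otimes\mathcal L$ under $\mathbb P^\beta$.

(ii) For some $c_1>0$, we have $\mathbb P_d(\hat\beta\notin\mathcal B)\le e^{-c_1n}$ and $\mathbb E_d[e^{c_1|t|^2};\hat\beta\in\mathcal B]=O(1)$. Also $\nu^\top t=O_p(1)$. The law of $t$ is within $o(1)$ in total variation of the law with density proportional to $e^{-\nu^\top t-t^\top At/2}$ on $\mathcal C_n$.

(iii) If $\lambda\asymp n^{-1/2}$ and $r_n^2\gg\log n+nh^4$, then $-\log\mathbb P(\hat E=E,\hat s=s)\asymp r_n^2$.

*Proof.* Let $L_\beta=e^{-S^\top\Omega^{-1}S/2}\det(\hat{\mathbb E}\dot\psi_\beta)_{EE}$, and let $\pi(\beta)$ be its mean under $F_\beta^n$. We have $\mathbb E_\beta|\dot\psi_\beta|^k\lesssim h^{1-k}$ and $nh\to\infty$. So $\hat{\mathbb E}\dot\psi_\beta$ has bounded moments of every order and equals $J(\beta)+o_p(1)$. Since $S$ is tight, $\pi\asymp1$ on $\mathcal B$, after shrinking $\mathcal B$ if necessary. This gives the $L^2$ bound on $L_\beta/\pi(\beta)$.

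If $\beta-b\to0$, then $S\Rightarrow N(0,H)$ and $L_\beta=e^{-S^\top\Omega^{-1}S/2}\det J_{EE}+o_p(1)$. Uniform integrability proves the rest of (i). It also shows that $\pi(\beta)$ tends to a positive constant that does not depend on the sequence $\beta$.

The density of $t$ is proportional to $e^{-n\{I(\beta)-I(\beta^*)\}}\pi(\beta)$, where $\beta=\beta^*+t/\sqrt n$. On $\mathcal B$ it satisfies the hypotheses of Lemma 2, by Lemma 1(ii). Its mass there is $O(1)$, and is at least of order $n^{-q/2}$ because $|\nu|\lesssim\sqrt n$.

The proof of (10) involves only $q$ observations, and $dF_\beta/dF$ is bounded. Hence $\int\pi(\beta)d\beta=O(1)$, and the mass outside $\mathcal B$ is exponentially small. Lemma 2 now gives the moment bounds. Together with the expansion in Lemma 1(ii), they give the total variation statement.

These estimates also show that the log-density of $\hat D_{E'}$ on the selection event is $-nI(\beta^*)+O(\log n)$, uniformly in $d$. By (12), (14) and (15), $nI(\beta^*)\asymp r_n^2$ under the hypothesis of (iii). Integrating over $d_{E'}$ proves (iii). ∎

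### B.3 Expansions of the estimators

Put $Z=\sqrt n(\tilde b_j-b_j)$, $\kappa_n=|\theta^*|^2/h'$ and $R_n=Q(\theta^*)/h'$. By Assumption B, the eigenvalues of $R_n$ are of order $\kappa_n$.

**Lemma 4.** Let $t_n\in\mathcal C_n$ be bounded, and let $\beta=\beta^*+t_n/\sqrt n$. Under $\mathbb P^\beta$, we have $\hat J\to J$ and $\hat H\to H$ in probability, $\hat R=R_n+o_p(1+\kappa_n)$, and
$$
Z=-a^\top(H+\Omega)\Omega^{-1}S+o_p(1),\qquad
\hat\xi=\nu+At_n+J^\top\Omega^{-1}S-U+o_p(1+\sqrt{\kappa_n}).
$$
Here $U=O_p(1+\sqrt{\kappa_n})$. If $R_n\to R$, then $(S,U)\Rightarrow N(0,\Sigma)\otimes N(0,R)$.

*Proof.* By Lemma 3(i), we may establish the expansions under $F_\beta^n$, with $\omega=\hat{\mathbb E}\psi_\beta+d$. Write $\theta=\theta_\beta$. By (11) and Lemma 1,
$$
\hat\theta=\theta-\Omega^{-1}S/\sqrt n,\qquad |\theta-\theta^*|=O(n^{-1/2})=o(\sqrt{h'}).\tag{16}
$$

*The refitted estimator.* Let $e_i=y_i-x_{i,E}^\top b$. The weighted check loss at $b+u/\sqrt n$, summed over $i$ and centered at $u=0$, equals
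$$
u^\top\sqrt n\,\hat{\mathbb E}[w\psi_E^0]+\sum_iw_i\int_0^{x_{i,E}^\top u/\sqrt n}\big(1\{e_i\le r\}-1\{e_i\le0\}\big)dr .
$$
The integrals are nonnegative and $O(n^{-1/2})$. Both $w$ and $dF_\beta/dF$ tend to one uniformly. By Chebyshev's inequality, the last sum tends to $u^\top J_{EE}u/2$ in probability.

For the linear term, (16) gives
$$
w=e^{-\theta^\top\psi_\beta}\big\{1+\psi_\beta^\top\Omega^{-1}S/\sqrt n+O_p(1/n)\big\}.
$$
The function $e^{-\theta^\top\psi_\beta}\psi_E^0$ has mean exactly zero under $F_\beta$. By (14), it differs from $\psi_{\beta,E}$ by $o(1)$ in $L^2$. Hence
$$
\sqrt n\,\hat{\mathbb E}[w\psi_E^0]=(S+H\Omega^{-1}S)_E+o_p(1).
$$
Pointwise convergence in probability of convex functions is uniform on compact sets (Pollard, 1991). So the minimizer is within $o_p(1)$ of the minimizer of the approximating quadratic. This gives the expansion of $Z$.

*The Hessian.* Put $\dot\psi^\sharp=e^{\theta^\top(\psi'-\psi_\beta)}\dot\psi'$. By (16), $\hat J=\hat{\mathbb E}\dot\psi^\sharp+O_p(n^{-1/2})$. The mean $\mathbb E_\beta\dot\psi^\sharp$ is (13) with $h$ replaced by $h'$ in the argument of $f$. So it equals $J(\beta)+O(h'-h)$, and $\hat J\to J$ by Chebyshev's inequality.

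Define $U=\sqrt n(\hat{\mathbb E}-\mathbb E_\beta)\dot\psi^{\sharp\top}\theta$. Then
$$
\hat\xi=\sqrt n\nabla I(\beta)+J^\top\Omega^{-1}S-U+O\big(\sqrt n|\theta|(h'-h)\big)+o_p(1).
$$
The bias term vanishes if $h'=h$. Otherwise $h'=h_0$, and it is at most of order
$$
\sqrt{nh_0^3}\;|\theta|/\sqrt{h'}=o(1+\sqrt{\kappa_n}).
$$
Lemma 1(ii) now gives the expansion of $\hat\xi$.

The change of variable used for (13) shows that $\operatorname{Cov}U=R_n+o(1+\kappa_n)$, while $\operatorname{Cov}(S,U)=O(|\theta|)\to0$. The summands of $U$ are bounded by a multiple of $\{(1+\kappa_n)/(nh')\}^{1/2}$. Lindeberg's theorem and Lemma 3(i) give the joint limit.

Finally, $\hat R$ is a quadratic form in $\hat\theta/\sqrt{h'}$ whose coefficients converge in probability to those of $Q$. With (16), this gives the claim for $\hat R$. The claim for $\hat H$ follows from (14). ∎

### B.4 Exponential moments

**Lemma 5.** Let $g_\beta(y,x)$ be functions, possibly depending on $n$, with $\sup_\beta\|g_\beta\|_\infty=o(\sqrt n)$ and $\sup_\beta\mathbb Eg_\beta^2=O(1)$. Suppose that $G(\beta)=\mathbb E_\beta g_\beta$ satisfies
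$$
|\nabla G(\beta)|\le O(1)+o(\sqrt n)|\beta-\beta^*|\quad\text{on }\mathcal B .
$$
Then $T=\sqrt n\{\hat{\mathbb E}g_{\hat\beta}-G(\beta^*)\}$ satisfies $\mathbb E_de^{\gamma T}=O(1)$ for every $\gamma\in\mathbb R$.

*Proof.* We always have $|T|=o(n)$, so the event $\hat\beta\notin\mathcal B$ contributes $o(1)$ by Lemma 3(ii). On $\mathcal B$, write
$$
T=\sqrt n\{G(\hat\beta)-G(\beta^*)\}+\sqrt n(\hat{\mathbb E}-\mathbb E_{\hat\beta})g_{\hat\beta}.
$$
Under $F_\beta^n$ the second term has bounded exponential moments, because $e^x\le1+x+x^2$ for $|x|\le1$. By Lemma 3(i) and the Cauchy–Schwarz inequality, the same holds under $\mathbb P^\beta$, uniformly on $\mathcal B$. The first term is at most $O(|t|)+o(1)|t|^2$ in absolute value, so Lemma 3(ii) completes the proof. ∎

## Appendix C: Proofs for results in Section 4

### C.1 Proof of Theorem 1

Pass to a subsequence on which either $R_n\to R$ or $\kappa_n\to\infty$. Lemma 4 holds along every bounded sequence $t_n$, and hence uniformly for $t$ in compact sets. By Lemma 3(ii), $t$ is tight.

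**Case I: $R_n\to R$.** Put $N=\hat\xi-\nu-At$. We use the identities
$$
\Sigma\Omega^{-1}(H+\Omega)=H,\qquad \Omega^{-1}\Sigma\Omega^{-1}=\Omega^{-1}-B .
$$
By Lemma 4, the conditional law of $(Z,N)$ given $t$ tends to a centered normal law with
$$
\operatorname{Var}Z=v,\qquad \operatorname{Cov}(N,Z)=-c,\qquad \operatorname{Cov}N=J^\top\Omega^{-1}J-A+R .
$$
In this limit, $N'=N+cZ/v$ is independent of $Z$ and has covariance $M-A$. Together with the law of $t$ in Lemma 3(ii), this is the model of Proposition 3 with $\mathcal C=\mathcal C_n$.

Since $\nu$ may diverge, we need continuity that is uniform in $n$. In the variable $t'=t+u$, the density in (6) is $e^{-\nu^\top t'}1_{\mathcal C_n}(t')$ times a Gaussian factor. That factor has bounded coefficients when $(t,Z,N,v,c,M)$ ranges over a compact set with $v>0$ and $M\succ0$. By Lemma 2, the moments of $u$ are then bounded uniformly in $n$.

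Differentiation under the integral now shows that $\Pi(Z)$ is Lipschitz in $(Z,N,v,c,M)$ on such sets, uniformly in $n$ and $t$. We may therefore replace the estimated matrices by their limits, and the conditional law of $(Z,N)$ by its normal limit. The law of $t$ can then be replaced by its total variation approximation. By Proposition 3, the pivot converges in law to the uniform distribution.

If the sequence is sign-stable, then $\nu=0$, $\hat\xi=O_p(1)$, and $\mathcal U$ contains any fixed ball with probability tending to one. Integrating over $\mathbb R^q$ in (6) gives, uniformly for bounded $z$,
$$
\hat\Pi(z)=\Phi\bigg(\frac{z(1+c^\top M^{-1}c/v)+c^\top M^{-1}\hat\xi}{\sqrt{v+c^\top M^{-1}c}}\bigg)+o_p(1).
$$
By the Sherman–Morrison formula, $v^2/(v+c^\top M^{-1}c)=V(R)$. So the coefficient of $z$ is $V(R)^{-1/2}$. Since $\hat\Pi$ is increasing, the scaled length tends to $2z_\alpha\sqrt{V(R)}$.

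**Case II: $\kappa_n\to\infty$.** With probability tending to one, the eigenvalues of $\hat M\succeq\hat R$ are at least of order $\kappa_n$. For bounded $z$, the linear coefficient in the exponent of (6) is $\nu+O_p(\sqrt{\kappa_n})$.

Let $u_0$ be the mode of that density on $\bar{\mathcal U}$. Compare its values at $u_0$ and at $0$, and use $\nu^\top(t+u_0)\ge0$. This gives
$$
\tfrac12u_0^\top\hat Mu_0\le O_p(\sqrt{\kappa_n})|u_0|+\nu^\top t .
$$
Hence $u_0=O_p(\kappa_n^{-1/2})$. Lemma 2, applied to $\hat M^{1/2}(u-u_0)$, shows that the mean of $|u-u_0|$ is also $O_p(\kappa_n^{-1/2})$.

Thus $\hat\Pi(z)=\Phi(z/\sqrt v)+o_p(1)$ uniformly for bounded $z$. Since $Z\Rightarrow N(0,v)$, the pivot is asymptotically uniform, and the scaled length tends to $2z_\alpha\sqrt v=2z_\alpha\lim\sqrt{V(R_n)}$.

In both cases, Lemma 1(iii) and $(h^4+n^{-1})/h'\to0$ allow us to replace $V(R_n)$ by $V(Q(Pm)/h')$ along sign-stable sequences. ∎

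### C.2 Proof of Proposition 4

In regime I put $R=0$. In regime II pass to a subsequence on which $Q(\theta^*)/h\to R$. By Lemma 1(iii), $\sigma_n^2\to\sigma^2$, where $\sigma^2=V(R)$ in these two regimes and $\sigma^2=v$ in regime III. In regime III, read $(A+R)^{-1}$ as zero. By Lemmas 1(iii) and 3(ii), $t\Rightarrow N(0,A^{-1})$.

**Step 1: the perturbation.** Define
$$
W=H^{-1}-B+BJ(A+R)^{-1}J^\top B,\qquad \mu=H^{-1}W^{-1}a,\qquad k=J^\top BH\mu .
$$
We have $(H^{-1}-B)^{-1}=H\Omega^{-1}(H+\Omega)$ and $H(H^{-1}-B)H=\Sigma$. Woodbury's identity gives
$$
W^{-1}=H+H\Omega^{-1}H-H\Omega^{-1}J(J^\top\Omega^{-1}J+R)^{-1}J^\top\Omega^{-1}H,
$$
with the last term absent in regime III. Comparing with (7), we obtain
$$
\sigma^2=a^\top W^{-1}a=a^\top H\mu=\mu^\top\Sigma\mu+k^\top(A+R)^{-1}k.\tag{17}
$$
Let $g=g_1+g_2$, where
$$
g_1=\mu^\top x\big\{\bar K\big(n^{1/4}(x_E^\top b-y)\big)-\tau\big\},\qquad
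g_2=(\eta^\top x_E)(x^\top\theta^*)K_\ell(x_E^\top\beta^*-y).
$$
The bump $g_2$ is chosen as follows.

- In regime I, $g_2=0$.
- In regime II, $\ell=h$ and $\eta=(A+R)^{-1}k$.
- In regime III, $\ell=\bar h^{1/2}|\theta^*|$ and $\eta=\ell\,\|K\|_2^2K(0)^{-1}Q(\theta^*)^{-1}k$. Here $\bar h\ll\ell\ll|\theta^*|^2$, so $\eta\to0$.

In regimes II and III we have $\ell\to0$, $n\ell^3\to\infty$, $|\eta|=O(1)$ and $|\eta||\theta^*|^2=O(\ell)$. Consequently,
$$
\begin{gathered}
\|g_2\|_\infty\lesssim\ell^{-1/2},\qquad |\theta^*|\,\|g_2\|_\infty\lesssim1,\qquad \operatorname{Lip}_y(g_2)\lesssim\ell^{-3/2}=o(\sqrt n),\\
\mathbb E|g_2|\lesssim\ell^{1/2},\qquad \mathbb Eg_2^2\lesssim|\eta|.
\end{gathered}\tag{18}
$$
Define $F_{n,\gamma}\propto e^{\gamma g/\sqrt n}F_n$.

**Step 2: the target moves.** By (18), the supremum norm of $g/\sqrt n$ and its Lipschitz constant in $y$ both tend to zero. Also $\mathbb Eg^2=O(1)$ and $\operatorname{Cov}(\psi^0,g)\to H\mu$. Hence, uniformly for bounded $u$,
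$$
\sqrt n\,\mathbb E_{F_{n,\gamma}}\Big[x_E\big(1\{y\le x_E^\top(b+u/\sqrt n)\}-\tau\big)\Big]=J_{EE}u+\gamma(H\mu)_E+o(1).
$$
The left side is the gradient of a convex function of $u$, so it has a zero that converges to $-\gamma J_{EE}^{-1}(H\mu)_E$. By (17), this proves the second part of (9).

The conditional density changes by $o(1)$ in supremum and Lipschitz norm, and the law of $x$ changes by a factor $1+o(1)$. Both $b$ and $m$ change by $O(n^{-1/2})$. So, for large $n$, the laws $F_{n,\gamma}$ belong to $\mathcal F(2C)$ and form a sign-stable sequence.

**Step 3: the bump offsets the movement of $\hat\beta$.** Put $G(\beta)=\mathbb E_\beta g$. Then
$$
\nabla G(\beta)=(\partial_\beta\theta_\beta)^\top\operatorname{Cov}_\beta(\psi_\beta,g)+\operatorname{Cov}_\beta(\dot\psi_\beta^\top\theta_\beta,g).\tag{19}
$$
The first term is bounded, and the second is $O(|\theta_\beta|\|g\|_\infty)$. By (18) and the Lipschitz property of $\theta_\beta$, the hypotheses of Lemma 5 hold.

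Now let $|\beta-\beta^*|=O(n^{-1/2})$. The first term of (19) tends to $-J^\top BH\mu=-k$. In the second term, $g_1$ contributes $O(|\theta_\beta|)\to0$, and the product of means also tends to zero. What remains is
$$
\mathbb E_\beta\big[K_h(x_E^\top\beta-y)K_\ell(x_E^\top\beta^*-y)(x^\top\theta_\beta)(x^\top\theta^*)\,x_Ex_E^\top\big]\eta .
$$
Replacing $\theta_\beta$ by $\theta^*$ costs $O((n\ell)^{-1/2})$. Replacing $\beta^*$ by $\beta$ inside $K_\ell$ then costs $O((\sqrt n\ell)^{-1})$. Both errors vanish. A change of variable shows that the expression equals
$$
\frac{\int K(u)K(hu/\ell)\,du}{\|K\|_2^2}\cdot\frac{Q(\theta^*)}{\ell}\,\eta+o(1).\tag{20}
$$
This tends to $R\eta$ in regime II and to $k$ in regime III. In all three regimes, therefore,
$$
\nabla G(\beta)\to-A(A+R)^{-1}k.\tag{21}
$$

**Step 4: the likelihood ratio.** Put
$$
T_n=\sqrt n\{\hat{\mathbb E}g-G(\beta^*)\}=\sqrt n\{G(\hat\beta)-G(\beta^*)\}+\sqrt n(\hat{\mathbb E}-\mathbb E_{\hat\beta})g .
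$$
By (21), the first term is $-k^\top(A+R)^{-1}At+o_p(1)$.

Given $t$, the second term is $\mu^\top S+U'+o_p(1)$, where $U'$ is the centered sum formed from $g_2$. The variance of $U'$ under $F_\beta^n$ tends to $\eta^\top R\eta$ in regime II and to zero otherwise. By (18), its covariance with $S$ tends to zero and Lindeberg's condition holds.

By Lemma 3(i), the variables $t$, $S$ and $U'$ are asymptotically independent and normal. The limiting variance of $T_n$ is $\mu^\top\Sigma\mu+k^\top(A+R)^{-1}k$, which equals $\sigma^2$ by (17).

Lemma 5 gives uniform integrability of $e^{\gamma T_n}$, so $\mathbb E_de^{\gamma T_n}\to e^{\gamma^2\sigma^2/2}$. By (3), the conditional likelihood ratio is exactly $e^{\gamma T_n}/\mathbb E_de^{\gamma T_n}$. This proves the first part of (9). ∎

### C.3 Proof of Theorem 2

**Part (a).** We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Under (9), it states that for any estimators $\check b_n$ and any $r>0$,
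$$
\sup_{\Gamma\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{\gamma\in\Gamma}\ \mathbb P_{F_{n,\gamma},d_n}\big(\sqrt n\,|\check b_n-b_j(F_{n,\gamma})|>r\big)\ge2\Phi(-r/\sigma).
$$
If the claim fails, there is a subsequence on which Proposition 4 applies and $l_n\le l$ for a constant $0<l<\sigma$. Let $\check b_n$ be the midpoint of $\mathrm{CI}_n$, defined arbitrarily if the interval is empty or unbounded.

By (9), the alternatives are contiguous, so the length bound holds under each of them with probability tending to one. By (8), the left side above is at most $\alpha$ when $r=z_\alpha l$. The right side exceeds $\alpha$, a contradiction.

**Part (b).** The law given $\{\hat E=E,\hat s=s\}$ is a mixture of the laws $\mathbb P_d$ over the cube $\|d_{E'}\|_\infty\le\lambda$. We now display the dependence on $d$ by a subscript.

By the proof of Lemma 3 with $\nu=0$, the mixing density is proportional to $e^{-nI_d(\beta_d^*)}$, up to factors bounded above and below. The gradient of $I_d(\beta_d^*)$ in $d$ is $-\theta_d^*$. In regimes II and III, this equals $Pm+o(|m|)$ uniformly on the cube.

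The mixing density thus decays exponentially, at a rate of order $n|m|$ in each coordinate, away from one vertex $d_0$. It follows that
$$
\sqrt n|\hat D-d_0|=O_p(1/r_n)=o_p(1).
$$

Construct $g$ and $T_n$ at $d_0$. By Lemma 1(i) and strong convexity, $\beta_d^*$ and $\theta_d^*$ are Lipschitz in $d$, so they vary by $O(n^{-1/2})$ over the cube. Steps 3 and 4 of Section C.2 allow changes of this order, and so they hold for this $g$ under every $\mathbb P_d$.

Only the centering changes, by
$$
\sqrt n\,|G_d(\beta_d^*)-G_{d_0}(\beta_{d_0}^*)|\lesssim\sqrt n|d-d_0|.
$$
Here we used (19) and the bound $\partial_dG=(\partial_d\theta_\beta)^\top\operatorname{Cov}_\beta(\psi_\beta,g)=O(1)$. At $d=\hat D$, this change is bounded and is $o_p(1)$.

Under the mixture, $T_n$ therefore has the same normal limit and bounded exponential moments. The likelihood ratio is again $e^{\gamma T_n}$ divided by its mean. So (9) holds, and the argument of part (a) applies.

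Finally, $J^\top Pm=0$ implies $|(Pm)_{E'}|\asymp|m|$. This verifies the hypothesis when $p=q+1$. ∎

### C.4 Proof of Theorem 3

Consider (1) restricted to the coordinates in $E$. By convexity, its solution $\hat\beta$ is consistent for $b$, so it lies in $O$ with probability tending to one.

Let $\mathbb P^\circ$ be the law of $\mathcal X=((y_i,x_{i,E})_{i\le n},\hat\beta)$ given $\hat\beta\in O$. Appendix B applies to $\mathbb P^\circ$ with $q$ covariates and $d=\lambda s\to0$. Since $b\in O$ is fixed, $\nu=0$ and $t\Rightarrow N(0,A^{-1})$. The blocks $H_{E'E}$ and $J_{E'E}$ vanish, so $V$ is the same in the restricted and full problems. Put
$$
p'=p-q,\qquad \hat\varsigma^2=\delta^2+\hat{\mathbb E}\chi_{\hat\beta}^2,\qquad \varsigma_n^2=\delta^2+\mathbb E_{\beta^*}\chi_{\beta^*}^2\to\varsigma^2 .
$$
By Lemma 5 with $g_\beta=\chi_\beta^2$, the variable $\sqrt n(\hat\varsigma^2-\varsigma_n^2)$ has bounded exponential moments under $\mathbb P^\circ$.

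**Step 1: typical subgradients.** Given $\mathcal X$, the vector $\omega_{E'}-\hat{\mathbb E}[x_{E'}\chi_{\hat\beta}]$ has law $N(0,\hat\varsigma^2I/n)$, and $\hat\varsigma^2\le1+\delta^2$. By a union bound, its coordinates are smaller than $\lambda$ in absolute value with probability tending to one. On that event it equals $\hat D_{E'}$, and $(\hat E,\hat s)=(E,s)$.

Let $\mathcal D_n$ consist of the subgradient values with
$$
\big|\,n|d_{E'}|^2/p'-\varsigma_n^2\,\big|\le L/\sqrt{p'} .
$$
For a large constant $L$, Chebyshev's inequality and $p=o(n)$ give $\liminf\mathbb P(\hat D\in\mathcal D_n)\ge1-\epsilon$.

Fix $d=d_n\in\mathcal D_n$. Integrating the inactive covariates out of (3) shows that the law of $\mathcal X$ under $\mathbb P_d$ has a density relative to $\mathbb P^\circ$ proportional to
$$
\exp\{-\tfrac{p'}2(\varrho-1-\log\varrho)\}\le1,\qquad \varrho=\frac{n|d_{E'}|^2}{p'\hat\varsigma^2}.
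$$
Here $\sqrt{p'}(\varrho-1)$ is a bounded deterministic sequence plus $O_p(\sqrt{p/n})$. So the normalized density is bounded and tends to one in probability. Limit laws and exponential moment bounds for functions of $\mathcal X$ therefore transfer from $\mathbb P^\circ$ to $\mathbb P_d$.

**Step 2: the perturbation.** Put
$$
\zeta=-x_{E'}^\top d_{E'}/|d_{E'}|,\qquad \vartheta=|d_{E'}|/\varsigma_n^2,
$$
so that $\vartheta^2\sim p/(n\varsigma^2)$. Let $\chi\in\mathbb R^n$ collect the values of $\chi_{\hat\beta}$. Gaussian conditioning gives, under $\mathbb P_d$,
$$
(\zeta_i)_{i\le n}\mid\mathcal X\ \sim\ N\Big(\frac{\varsigma_n^2}{\hat\varsigma^2}\,\vartheta\chi,\ I_n-\frac{\chi\chi^\top}{n\hat\varsigma^2}\Big).\tag{22}
$$
Choose $R,\mu,k,g_1,\ell,\eta$ as in Section C.2 for the restricted problem, with $|\theta^*|$ replaced by $\vartheta$ and $Q(\theta^*)$ by $\|K\|_2^2\vartheta^2J_{EE}$. Set
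$$
\varphi=\vartheta\,(\eta^\top x_E)K_\ell(x_E^\top\beta^*-y),\qquad g=g_1+\zeta\varphi,\qquad F_{n,\gamma}\propto e^{\gamma g/\sqrt n}F_n .
$$
The bounds (18) hold for $\varphi$, with $\vartheta$ in place of $|\theta^*|$.

Under $F_{n,\gamma}$, the conditional mean of $x_{E'}$ is $\gamma\varphi/\sqrt n$ times a fixed unit vector. Its supremum and Lipschitz norms tend to zero. The law of $(y,x_E)$ is tilted by
$$
\exp\{\gamma g_1/\sqrt n+\gamma^2\varphi^2/(2n)\}.
$$
The second term of this exponent is uniformly $o(n^{-1/2})$ and has Lipschitz constant $o(1)$. Thus $F_{n,\gamma}\in\mathcal G_n$ for large $n$, and the target moves as in (9).

**Step 3: the likelihood ratio.** By (22), the variable $\sqrt n\,\hat{\mathbb E}[\zeta\varphi]$ is normal given $\mathcal X$. Its variance is
$$
\hat{\mathbb E}\varphi^2-\big(\hat{\mathbb E}[\varphi\chi_{\hat\beta}]\big)^2/\hat\varsigma^2 .
$$
This tends in probability to $\eta^\top R\eta$ in regime II and to zero in regime III. It has bounded exponential moments, by Lemma 5 applied to $\varphi^2/\sqrt n$.

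The conditional mean is $(\varsigma_n^2/\hat\varsigma^2)\sqrt n\,\hat{\mathbb E}\tilde g_{\hat\beta}$, where $\tilde g_\beta=\vartheta\varphi\chi_\beta$. These functions are uniformly bounded, and $\mathbb E|\tilde g_\beta|=O(\ell)$. As in (19), the function $\tilde G(\beta)=\mathbb E_\beta\tilde g_\beta$ has the bounded gradient
$$
\nabla\tilde G(\beta)=\mathbb E_\beta\big[\vartheta\varphi\,K_h(x_E^\top\beta-y)\,x_E\big]+O(\ell+|\theta_\beta|).
$$
For $|\beta-\beta^*|=O(n^{-1/2})$, the calculation leading to (20) shows that this gradient tends to $R\eta$ in regime II and to $k$ in regime III.

The centered sum $\sqrt n(\hat{\mathbb E}-\mathbb E_{\hat\beta})\tilde g_{\hat\beta}$ is $O_p(\ell^{1/2})$. Also $\sqrt n\,\tilde G(\beta^*)(\varsigma_n^2/\hat\varsigma^2-1)=O_p(\ell)$. So the conditional mean, minus the constant $\sqrt n\,\tilde G(\beta^*)$, equals $(R\eta)^\top t+o_p(1)$ in regime II and $k^\top t+o_p(1)$ in regime III. It has bounded exponential moments, by Lemma 5 applied to $\tilde g_\beta$ and to $\chi_\beta^2$.

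As in Section C.2, the centered contribution of $g_1$ is $\mu^\top S-k^\top t+o_p(1)$, again with bounded exponential moments. Adding the two contributions and using (17), we find that $\sqrt n\,\hat{\mathbb E}g$, after deterministic centering, converges in law to $N(0,\sigma^2)$. By Hölder's inequality its exponential moments are bounded. Thus (9) holds, and the proof of Theorem 2(a) applies. ∎
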